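# The Limits of Private Variable Selection from the Least-Squares Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private methods for best subset selection typically evaluate or optimize the least-squares objective and then randomize the answer. Prastakos, Behdin and Mazumder showed that integer programming makes this approach scale, and asked whether their signal requirements are necessary. We determine the limits of all mechanisms that see the data only through this objective, with no restriction on computation. To select $s$ of $p$ features under pure $\varepsilon$-differential privacy, they need order $s^2\log p/\varepsilon$ records, even for strong signals and well-conditioned designs. The privacy term in the optimal identifiability margin is $s^3\log^2p/(n\varepsilon)^2$, and a new score attains it, improving on the known $s\log p/(n\varepsilon)$. The quadratic barrier survives any coordinatewise preprocessing. Yet on our main hard instances, capping each record's loss reduces the sample size to $s\log p/\varepsilon$. We also treat approximate privacy and mechanisms that split the sample into blocks.

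## 1 Introduction

Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, Best Subset Selection (BSS) looks for a set $S$ of $s$ features minimizing
$$\mathcal R(S,\mathcal D)=\min\{\|y-X\beta\|_2^2:\ \operatorname{supp}(\beta)\subseteq S,\ \|\beta\|_2\le r\}.\tag{1}$$
When the records are sensitive, the chosen set should be released with Differential Privacy (DP).

Prastakos, Behdin and Mazumder [1] propose two ways of doing so with Mixed Integer Programming (MIP). Their guarantees use the identifiability margin $\tau$, the loss of fit per wrongly chosen feature. For $\varepsilon\le1$, their top-$R$ method succeeds when $\tau\gtrsim s^2\log p/(n\varepsilon)$. Their mistakes method, which is private under a gap assumption, succeeds when $\tau\gtrsim s\log p/(n\varepsilon)$. They leave necessary conditions open.

One could try to improve these methods with longer lists, other partitions, added penalties or a finer privacy analysis. All such variants still read the data only through the function $\beta\mapsto\|y-X\beta\|_2^2$. We call them *objective-based*. Our contributions are as follows.

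1. **A lower bound.** Every objective-based $\varepsilon$-DP mechanism needs $\tau\gtrsim\min\{1/s,\ s^3\log^2p/(n\varepsilon)^2\}$. At the largest possible order of the margin, $\tau\asymp1/s$, this forces $n\gtrsim s^2\log p/\varepsilon$ (Theorem 1).
2. **A matching mechanism.** A score based on the normal equations attains this bound, up to the non-private term $\log p/n$. Both results extend to $(\varepsilon,\delta)$-DP (Theorems 1 and 2).
3. **Preprocessing does not help.** The $s^2$ barrier holds even given the joint empirical distribution of every pair of columns (Theorem 3).
4. **Finer access does help.** With the objectives of blocks of $B$ records, the sample complexity on well-spread designs is $s\min\{s,B\}/\varepsilon$ up to logarithms (Theorem 4).

The table compares the guarantees for $\delta=0$. The assumptions behind each row are discussed in Section 3.

| Procedure | Sufficient margin $\tau$ | Sample size at $\tau\asymp1/s$ |
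|---|---|---|
| Top-$R$ [1] | $s^2\log p/(n\varepsilon)$ | $s^3\log p/\varepsilon$ |
| Mistakes [1], exponential mechanism [2] | $s\log p/(n\varepsilon)$ | $s^2\log p/\varepsilon$ |
| Best objective-based (Theorems 1, 2) | $\log p/n+s^3\log^2p/(n\varepsilon)^2$ | $\Theta(s^2\log p/\varepsilon)$ |
| Capped loss (Theorem 4) | $\log p/(n\varepsilon)$ | $s\log p/\varepsilon$ |

### 1.1 Related Work

**DP variable selection.** The least-squares methods of [1, 2, 3] and the Lasso perturbation-stability tests of [5, 6] are objective-based. The sample-and-aggregate method of [4] uses one objective per block.

Gu and Cai [6] prove minimax lower bounds for exact support recovery and attain them for independent Gaussian designs. Asi, Ullman and Zakynthinou [7] use a robust estimator to obtain pure DP sparse Gaussian regression with a sample nearly linear in $s$. These works allow arbitrary mechanisms. Our barrier depends on how the data are accessed, and it holds on instances that other private mechanisms find easy.

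**Sufficient statistics under privacy.** Dwork et al. [8] prove lower bounds for releasing $X^\top X$. Brown et al. [9] point out the resulting cost for methods that perturb sufficient statistics, and avoid it in dense regression by filtering records. Chen et al. [10] show that the covariance matrix does not determine the difficulty of private regression. We allow any private function of the *exact* sufficient statistics and release only a support, so lower bounds for releasing the statistics do not apply.

**Techniques.** Our lower bounds end with a packing argument, as in [11]. The new step is the construction of datasets that can be far apart as tables but are close through their objectives. Our score adapts the Dantzig selector [12] and its discrete version [13]; gradient norms were used as private scores in [14]. Our sampler for $\delta>0$ is a variant of the truncations in [15, 16]. Bounded losses for private subset selection appear in [4].

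**Notation.** Records lie in $\mathcal Z=[-b_x,b_x]^p\times[-b_y,b_y]$. We identify a dataset $\mathcal D\in\mathcal Z^n$ with the matrix $A=[X\ \ y]$. Put $\ell=\log(np)$ and $L=\log(\varepsilon/\delta)$, with $L=\infty$ if $\delta=0$. A support has size $s$, and $S$ makes $|S\setminus S^*|$ *mistakes* relative to the true support $S^*$. Constants $c,C>0$ depend only on the model constants of Section 3 and may change between occurrences.

## 2 Method

**Background on Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\varepsilon\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$ for every event $E$ and all $\mathcal D,\mathcal D'\in\mathcal Z^n$ differing in one record. Iterating over $k$ replaced records gives
$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e^{k\varepsilon}\big(\mathbb P(\mathcal M(\mathcal D')\in E)+e^{-L}\big).\tag{2}$$
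If one replacement changes a score $Q(S,\mathcal D)$ by at most $\Delta$, then sampling $S$ with probability proportional to $\exp(-\varepsilon Q/(2\Delta))$ is $\varepsilon$-DP. This is the exponential mechanism [17].

### 2.1 Access to the Data

The starting point of [1] is that a private method can do with only a few values of (1). We ask the opposite question:

***What is lost even when the entire objective is available?***

**Definition 1.** A mechanism is *objective-based* if its output law depends on $\mathcal D$ only through $\beta\mapsto\|y-X\beta\|_2^2$, or equivalently through the Gram matrix $A^\top A$. Given a fixed partition of the rows into $n/B$ blocks of size $B$, it is a *$B$-block mechanism* if its law depends only on the Gram matrices of the blocks. It is *pairwise* if its law depends only on the empirical joint distributions of pairs of columns of $A$.

An objective-based mechanism cannot distinguish $A$ from $OA$ when $O$ is orthogonal. We will change the true support by a rank-one perturbation spread over about half of the records. A reflection then moves the perturbation onto $O(n/s)$ records while keeping every entry bounded. The mechanism must therefore protect the change as if it concerned only those few people.

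### 2.2 Selection Procedures

The constants $M,\sigma,\kappa_\pm$ are defined in Section 3. Set $r=2M$ and $\Lambda=3\sigma\sqrt{\kappa_+n\log p}$.

#### 2.2.1 Stationarity Method

We score a support by how nearly it satisfies the normal equations, allowing slack $\Lambda$ outside the support:
$$Q(S,\mathcal D)=\min_{\operatorname{supp}(\beta)\subseteq S,\ \|\beta\|_2\le r}\ \max_{j\le p}\Big(|X_j^\top(y-X\beta)|-\Lambda\,\mathbf 1\{j\notin S\}\Big).\tag{3}$$
Its sensitivity is at most $\Delta=2b_x(b_y+b_xr\sqrt s)$. Let $U(S)=\varepsilon Q(S,\mathcal D)/(4\Delta)$.

- If $L\ge s\log p$, output $S$ with probability proportional to $e^{-U(S)}$.
- Otherwise let $t_0=\lceil L/\log p\rceil$. Let $R$ be the number of supports reachable from a fixed one in fewer than $t_0$ swaps, and let $\bar U$ be the $(R+1)$-th smallest value of $U$. Output a support, or the failure symbol $\bot$, with weights
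$$\omega(S)=e^{(\bar U-U(S))_+}-1,\qquad\omega(\bot)=Re^L.$$

#### 2.2.2 Capped Method

For a large constant $\Gamma$, apply the exponential mechanism to
$$Q_B(S,\mathcal D)=\min_{\operatorname{supp}(\beta)\subseteq S,\ \|\beta\|_2\le r}\ \sum_{\text{blocks }G}\min\Big\{\sum_{i\in G}(y_i-x_i^\top\beta)^2,\ \Gamma B\Big\}.\tag{4}$$
This score has sensitivity at most $\Gamma B$, so the result is an $\varepsilon$-DP $B$-block mechanism.

## 3 Statistical Theory

We use the fixed-design model $y=X\beta^*+\xi$ of [1]. The noise is i.i.d., centered and $\sigma$-sub-Gaussian. The support $S^*$ of $\beta^*$ has size $s$, and $\beta_{\min}=\min_{j\in S^*}|\beta_j^*|$.

**Assumption 1.** Every record lies in $\mathcal Z$ almost surely.

**Assumption 2.** $\|\beta^*\|_2\le M$.

**Assumption 3.** $\kappa_-n\le\|X\theta\|_2^2\le\kappa_+n$ for every $2s$-sparse unit vector $\theta$.

**Assumption 4 (well-spread design).** $\sum_i\min\{(x_i^\top\theta)^2,1\}\ge\kappa_-n$ for every such $\theta$.

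Let $\mathcal P(\lambda)$ contain the instances that satisfy Assumptions 1–3 and have $\beta_{\min}\ge\lambda$. Let $\mathcal P_{\rm sp}(\lambda)$ be the subclass that also satisfies Assumption 4. A mechanism *succeeds* on a class if it returns $S^*$ with probability at least $1/2$ on each instance.

In [1], Assumption 3 is imposed at order $s$. Our lower bounds thus apply under the assumptions of [1], while our upper bounds use the stronger order $2s$. The identifiability margin is
$$\tau=\min_{S\ne S^*}\ \min_{\operatorname{supp}(\beta)\subseteq S}\frac{\|X(\beta-\beta^*)\|_2^2}{n\,|S^*\setminus S|}.$$
Assumption 3 gives $\kappa_-\beta_{\min}^2\le\tau\le\kappa_+\beta_{\min}^2\le\kappa_+M^2/s$. Hence $\lambda_0=1/(2\sqrt s)$ is the strongest possible signal, up to a constant.

**Standing conventions.** The constants $b_x,b_y,\sigma,M,\kappa_\pm$ are fixed. We assume $\varepsilon\le1$, $s\ge C$, $L\ge C$, $p\ge s^2$ and $n\ge Cs\ell$. For the lower bounds we take $b_x,b_y,\sigma,M,\kappa_+,1/\kappa_-$ to exceed a universal constant. Rescaling transfers these bounds to any box, with the other constants rescaled accordingly.

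The dependence on $\delta$ is described by
$$\Psi_+=\min\{L,\sqrt{L\log p},\sqrt s\log p\},\qquad
\Psi_-=\begin{cases}\min\{L,\sqrt{L\log(es/L)}\},&L\le s,\\ \min\{L,s\log p\}/\sqrt s,&L>s.\end{cases}$$

**Theorem 1 (Lower bound for objective-based mechanisms).** *Let $0<\lambda\le\lambda_0$. If an objective-based $(\varepsilon,\delta)$-DP mechanism succeeds on $\mathcal P_{\rm sp}(\lambda)$, then*
$$\lambda\ge c\,\frac{s\Psi_-}{n\varepsilon}.$$

**Theorem 2 (Privacy and support recovery for the stationarity method).** *The stationarity method is objective-based and $(\varepsilon,\delta)$-DP on all of $\mathcal Z^n$. If*
$$\lambda\ge C\left(\sqrt{\frac{\log p}n}+\frac{s\Psi_+}{n\varepsilon}\right),$$
*then on every instance of $\mathcal P(\lambda)$ it returns $S^*$ with probability at least $1-2p^{-2}-e^{-L}$.*

**Comparison with previous work:** Under pure DP, $\Psi_-=\Psi_+=\sqrt s\log p$. For $Cs^2\log p/\varepsilon\le n\le s^3\log p/\varepsilon^2$, the optimal objective-based margin is therefore
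$$\tau\asymp\frac{s^3\log^2p}{(n\varepsilon)^2}=\frac{s\log p}{n\varepsilon}\cdot\frac{s^2\log p}{n\varepsilon}.$$
The first factor is the requirement of the mistakes method [1] and of the exponential mechanism [2]. So the sample size at which these methods start to work cannot be reduced by any objective-based DP mechanism. Beyond that size, their margin can be improved by exactly the second factor. For $n\ge s^3\log p/\varepsilon^2$, Theorem 2 reaches the non-private condition $\tau\gtrsim\log p/n$ of [18].

The two theorems also match if $L\le\log s$, or if $L\le s^{0.99}$ and $p$ is polynomial in $s$. They always agree on the privacy term within a factor $O(\sqrt{\log p})$. When $L\asymp\log p\asymp\log s$, the optimal sample size at signal $\lambda_0$ is $s^{3/2}\log p/\varepsilon$. The Lasso certificate of [6] avoids explicit factors of $s$ by bounding the $\ell_1$ norm of the coefficients and the row sums of the inverse covariance. Under the assumptions of [1], each of these can be of order $\sqrt s$.

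**Remark 1.** The improvement needs a new mechanism, not just a new analysis. On a noiseless instance, $\mathcal R(S^*,\mathcal D)=0$. The $p-s$ supports that swap out the weakest feature have $\mathcal R\le\kappa_+n\beta_{\min}^2$, and the modified scores of [1] lie between $0$ and $\mathcal R$. With the sensitivity bound of order $s$ used there, both methods have success probability at most $[1+(p-s)e^{-C\varepsilon n\beta_{\min}^2/s}]^{-1}$. Hence they do need $\tau\gtrsim s\log p/(n\varepsilon)$.

The next result covers least squares after clipping at any level, or after any other coordinatewise recoding.

**Theorem 3 (Lower bound for pairwise mechanisms).** *Let $s$ be a power of two. If a pairwise $\varepsilon$-DP mechanism succeeds on the noiseless instances of $\mathcal P(\lambda_0)$, then $n\ge cs^2\log(\min\{n,p\})/\varepsilon$.*

Finally, the barrier recedes as the data are aggregated less.

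**Theorem 4 (Block size and sample size).**

*(a) Let $B\ge C\ell\min\{s,\ell\}$. If an $\varepsilon$-DP $B$-block mechanism succeeds on $\mathcal P_{\rm sp}(\lambda_0)$, then*
$$n\ge c\,\frac{s\log p}{\varepsilon}\min\Big\{s,\frac B\ell\Big\}.$$

*(b) Let $B\ge1$ and $\lambda^2\ge CB\log p/(n\varepsilon)$. On every instance of $\mathcal P_{\rm sp}(\lambda)$, the capped method returns $S^*$ with probability at least $1-2p^{-2}$.*

**Comparison with previous work:** Part (a) extends the $s^2\log p/\varepsilon$ barrier to sample-and-aggregate [4] with Lasso or BSS, whenever the blocks have at least $Cs\ell$ records. Part (b) and Theorem 2 show that $n\ge Cs\min\{s,B\}\log p/\varepsilon$ suffices, so (a) is tight within a factor $\ell$. Taking $B=1$ shows that, on the same class $\mathcal P_{\rm sp}(\lambda_0)$, being objective-based multiplies the required sample size by order $s$ at least.

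## 4 Optimization Formulation

The best support for (3) solves the mixed-integer conic program
$$\min\ \eta\quad\text{s.t.}\quad|X_j^\top(y-X\beta)|\le\eta+\Lambda(1-z_j),\quad\beta_j^2\le\theta_jz_j,\quad\theta\ge0,\quad\sum_j\theta_j\le r^2,\quad\sum_jz_j=s,\quad z\in\{0,1\}^p.$$
Later supports can be enumerated with exclusion constraints, as in [1]. When $L\le\log p$ we have $R=1$, so two exact solves implement the stationarity method. We make no polynomial-time claim.

## 5 Conclusion

Under pure DP, the least-squares objective permits variable selection from order $s^2\log p/\varepsilon$ records and no fewer, with privacy term $s^3\log^2p/(n\varepsilon)^2$ in the margin. Going below this sample size requires information that the objective discards, such as which records have large residuals.

Logarithmic gaps remain for some values of $\delta$ and $B$. Our lower bounds do not cover the hinge-loss methods of [1]. We also leave open whether Theorem 2 holds when Assumption 3 is imposed only at order $s$.

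## A Proofs of Main Results

We use the standard Hoeffding, Bernstein and Gaussian concentration inequalities [19].

### A.1 Concentrating a rank-one change

**Lemma A.1.** *Let $A$ have entries in $[-3,3]$, and let $w\ne0$ have at least $k\ge1$ zero coordinates. Put $\gamma=\|w\|_2/\sqrt k$. Suppose that, for a vector $d$ and some $K\ge1$,*
$$\|w\|_\infty\le K\gamma,\qquad\|d\|_\infty\le K/\gamma,\qquad\|A^\top w\|_\infty\le Kk\gamma.$$
*Then there is an orthogonal $O$ such that $OA$ and $O(A-wd^\top)$ differ in at most $k$ rows, and both have entries bounded by $(K+1)(K+3)$.*

*Proof.* Let $T$ consist of $k$ zero coordinates of $w$, and put $f=w/\gamma-\mathbf 1_T$. Since $\|f\|_2^2=2k$, the matrix $O=I-ff^\top/k$ is a reflection. Since $f^\top w=k\gamma$, we have $Ow=\gamma\mathbf 1_T$. Therefore
$$OA=A-f(A^\top f)^\top/k,\qquad O(A-wd^\top)=OA-\gamma\mathbf 1_Td^\top.$$
The entry bound follows from $\|f\|_\infty\le K$ and $\|A^\top f\|_\infty\le(K+3)k$. ∎

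### A.2 The hard instances

**Lemma A.2.** *Let $\lambda\le\lambda_0$. Take either (I) $t=\lfloor s/2\rfloor$ or (II) an integer $1\le t\le s/32$. Fix $F\subset[p]$ of size $s-t$, and put $a=\mathbf 1_F/\sqrt{|F|}$ and $\rho=2\lambda\sqrt t\le1$. There exist a centered $C$-sub-Gaussian vector $z\in[-1,1]^p$ with covariance $\Sigma\succeq cI$, and a set $\mathcal V$ of $N$ vectors, such that:*

1. *Every $v\in\mathcal V$ satisfies $a^\top v=0$, $\|v\|_2\le\rho$ and $\|\Sigma v\|_\infty\le\rho/\sqrt s$.*
2. *The sets $S_v=\operatorname{supp}(a+v)$ are distinct, have size $s$ and contain $F$. The nonzero entries of $a+v$ are at least $\lambda$.*
3. *In case I, $\log N\ge cs\log p$. In case II, $\log N\ge t\log(s/(8t))$.*

*Proof.* In case I, let $z$ have independent uniform signs. Take all $v=\lambda\mathbf 1_J$ with $J\subseteq[p]\setminus F$ and $|J|=t$. The claims follow from $\Sigma=I$ and $p\ge s^2$.

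In case II, let $q$ be the power of two in $(s/(4t),s/(2t)]$, so $q\ge16$. Let $H$ be a $q\times q$ orthogonal Hadamard matrix with entries $\pm q^{-1/2}$ and constant first column. Choose disjoint $q$-sets $F_1,\dots,F_t$ inside $F$ and $J_1,\dots,J_t$ outside $F$. Let $g$ have independent standard normal coordinates outside $\bigcup_\nu J_\nu$. Set $g_{J_\nu}=H^\top g_{F_\nu}$ and $z_j=\sin g_j$.

For any $\theta$, the variable $\theta^\top z$ is a centered $\sqrt2\|\theta\|_2$-Lipschitz function of the independent normals. Hence $z$ is sub-Gaussian. Jointly normal standard variables with correlation $\alpha$ satisfy $\mathbb E[\sin g_i\sin g_j]=e^{-1}\sinh\alpha$. So $\Sigma$ is $e^{-1}\sinh1$ times a block-diagonal matrix. Its blocks are either $1$ or, on $F_\nu\cup J_\nu$,
$$\begin{pmatrix}I&\mu H\\ \mu H^\top&I\end{pmatrix},\qquad\mu=\frac{\sqrt q\,\sinh(q^{-1/2})}{\sinh1}\in[0.85,0.87].$$
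In particular $\Sigma\succeq cI$.

For each $(j_1,\dots,j_t)\in\{2,\dots,q\}^t$, define $v$ by $v_{J_\nu}=\lambda e_{j_\nu}$ and $v_{F_\nu}=-\lambda\mu^{-1}He_{j_\nu}$, with zeros elsewhere. These columns of $H$ sum to zero, so $a^\top v=0$. Also $\|v\|_2^2=t\lambda^2(1+\mu^{-2})\le\rho^2$.

The vector $\Sigma v$ vanishes outside $\bigcup_\nu F_\nu$. On $F_\nu$ it equals $e^{-1}\sinh(1)\,\lambda(\mu-\mu^{-1})He_{j_\nu}$, so $\|\Sigma v\|_\infty\le\lambda/\sqrt q\le\rho/\sqrt s$. On $F$, the entries of $a+v$ are at least $s^{-1/2}-\lambda\ge\lambda$. Finally, $N=(q-1)^t\ge(s/(8t))^t$. ∎

We now define the data. Draw independent copies $z_i$ of $z$ and independent uniform signs $\xi_i$. Independently, label each row *ordinary* or *reference* with probability $1/2$ each. For $v\in\mathcal V\cup\{0\}$, put $\beta_v=a+v$ and
$$x_i=\begin{cases}z_i-(z_i^\top\beta_v)\,a&\text{on ordinary rows},\\ a&\text{on reference rows},\end{cases}\qquad y_i=x_i^\top\beta_v+\xi_i.\tag{5}$$
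Call this dataset $A_v$. The same randomness is used for every $v$.

Since $a^\top\beta_v=1$, the mean $x_i^\top\beta_v$ is $0$ on ordinary rows and $1$ on reference rows. Thus $y$ does not depend on $v$, and
$$A_v=A_0-u\bar a^\top,\qquad\bar a=(a,0),\qquad u_i=z_i^\top v\cdot\mathbf 1\{i\text{ ordinary}\}.\tag{6}$$
We have $\|\beta_v\|_2\le\sqrt2$, $\|\beta_v\|_1\le\sqrt{2s}$ and $\|a\|_\infty\le\sqrt{2/s}$. Consequently all entries of $A_v$ lie in $[-3,3]$.

**Lemma A.3.** *For each $v\in\mathcal V$, with probability at least $0.99$ over the design, (5) is an instance of $\mathcal P_{\rm sp}(\lambda)$.*

*Proof.* Only Assumptions 3 and 4 remain to be checked. For a unit vector $\theta$, the variable $x_i^\top\theta$ equals $z_i^\top(\theta-(a^\top\theta)\beta_v)$ or $a^\top\theta$, according to the row's label. It is therefore $C$-sub-Gaussian. Its second moment is at least $c$, because
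$$1\le\|\theta-(a^\top\theta)\beta_v\|_2+\sqrt2\,|a^\top\theta|.\tag{7}$$
The Paley–Zygmund inequality gives $\mathbb E\min\{(x_i^\top\theta)^2,1\}\ge2c_1$ for a universal $c_1>0$. By Bernstein's and Hoeffding's inequalities, outside an event of probability $2e^{-cn}$,
$$\|X\theta\|_2^2\le C_1n,\qquad\phi(\theta)^2:=\sum_i\min\{(x_i^\top\theta)^2,1\}\ge c_1n.$$

Take an $\eta$-net of the unit sphere in each coordinate subspace of dimension $2s$, for a small constant $\eta\le1/2$. These nets have at most $(3p/\eta)^{2s}$ points in total. As $n\ge Cs\ell$, both bounds hold at every net point with probability at least $0.99$.

On each subspace, $X$ then has operator norm at most $2\sqrt{C_1n}$, so $\phi$ is $2\sqrt{C_1n}$-Lipschitz there. For $\eta$ small enough, $\phi^2\ge c_1n/4$ on the whole sphere. This proves Assumption 4 and both sides of Assumption 3. ∎

**Lemma A.4.** *Let $B\ge C\ell\min\{s,\ell\}$ and $m=n/B$. If an $(\varepsilon,\delta)$-DP $B$-block mechanism succeeds on $\mathcal P_{\rm sp}(\lambda)$, then each family in Lemma A.2 satisfies*
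$$\varepsilon\Big[m+\rho\Big(\frac ns+m\ell\Big)\Big]\ge\min\{\log N,L\}-2.\tag{8}$$

*Proof.* Fix $v\in\mathcal V$. Put $D=B/s+\ell$ and $k=\lceil\rho D\rceil$. In Steps 1 and 2, all vectors and matrices are restricted to one block.

*Step 1: concentration.* With probability at least $1-1/(100n)$, the following hold.

- At least $B/8$ reference rows have $\xi_i=-1$, and at least $B/8$ have $\xi_i=1$.
- $\|u\|_2^2\le CB\rho^2$ and $\|u\|_\infty^2\le C\min\{s,\ell\}$.
- $\|A_0^\top u\|_\infty\le C\rho\sqrt{BD}$.

The first two items follow from Hoeffding's and Bernstein's inequalities, sub-Gaussian tails, and $|u_i|\le\|v\|_1\le\sqrt s$.

For the third, note that $|z_{ij}|\le1$. So for each $j$, the variables $z_{ij}u_i$ are independent and $C\rho$-sub-Gaussian, with mean $(\Sigma v)_j/2$. The variables $y_iu_i=\xi_iu_i$ are centered and $C\rho$-sub-Gaussian. By a union bound, all $p+1$ sums are at most $C\rho(B/\sqrt s+\sqrt{B\ell})\le C\rho\sqrt{BD}$ in absolute value. The feature part of $A_0^\top u$ is $(I-aa^\top)\sum_iz_iu_i$. Multiplying by $I-aa^\top$ at most doubles the $\ell_\infty$ norm, since $\|a\|_1\|a\|_\infty=1$.

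*Step 2: reflection.* A reference row with $\xi_i=-1$ equals $\bar a$. Choose a set $I$ of $W=\min\{ks,\lfloor B/8\rfloor\}$ such rows, and put $w=u+2\cdot\mathbf 1_I$. By (6), the matrix $A_0-w\bar a^\top$ is $A_v$ with the rows in $I$ negated. It therefore has the same Gram matrix as $A_v$.

We check the hypotheses of Lemma A.1 with $d=\bar a$. The vector $w$ vanishes on reference rows with $\xi_i=1$, of which there are at least $B/8\ge k$. Since $B\rho^2\le\min\{ks,B\}$, we have $\|w\|_2^2=\|u\|_2^2+4W\asymp W$. Hence
$$\gamma^2\asymp\min\{s,B/k\},\qquad k\gamma\asymp\sqrt{kW}\asymp\min\{k\sqrt s,\sqrt{kB}\}.$$
This gives $\|\bar a\|_\infty\le C/\gamma$. Next, $k\le B/s+2\ell$ implies $k\min\{s,\ell\}\le3B$, and so $\|w\|_\infty\le C\gamma$. Finally,
$$\|A_0^\top w\|_\infty\le C\rho\sqrt{BD}+CW/\sqrt s\le Ck\gamma.$$
Here we used three bounds: $\rho\sqrt{BD}\le\sqrt{kB}$, because $\rho^2D\le k$; $\rho\sqrt{BD}\le k\sqrt s$, because $B\le sD$; and $W/\sqrt s\le\sqrt{kW}$. Thus Lemma A.1 applies with a universal $K$.

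*Step 3: packing.* With probability at least $0.99$, Step 1 holds in every block. On this event, Step 2 produces two datasets in $\mathcal Z^n$ that differ in at most $mk$ records and have the block Gram matrices of $A_0$ and $A_v$. By Definition 1 and (2), conditionally on the data,
$$\mathbb P(\mathcal M(A_v)=S_v)\le e^{mk\varepsilon}\big(\mathbb P(\mathcal M(A_0)=S_v)+e^{-L}\big).$$
The noise is independent of the design. So by Lemma A.3, the expectation of the left side over this event is at least $0.99/2-0.01>0.48$. Take expectations and average over $v$. Since the sets $S_v$ are distinct,
$$0.48\le e^{mk\varepsilon}(N^{-1}+e^{-L}).$$
Taking logarithms and using $k\le1+\rho D$ gives (8). ∎

### A.3 Proof of Theorem 1

Apply (8) with $B=n$ and $m=1$. Since $\ell\le n/s$, $\varepsilon\le1$ and $\rho=2\lambda\sqrt t$, we obtain
$$\lambda\ge\frac{s}{8n\varepsilon}\cdot\frac{\min\{\log N,L\}}{\sqrt t}\qquad\text{whenever }\min\{\log N,L\}\ge6.$$

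If $L>s/32$, use family I. The last fraction is then at least $c\min\{L,s\log p\}/\sqrt s\ge c\Psi_-$.

If $L\le s/32$, use family II with $t=\lceil L/\log(es/L)\rceil\le L$. Then
$$\log N\ge t\log\frac s{8L}\ge\frac t4\log\frac{es}L\ge\frac L4,$$
and $L/\sqrt t\ge\Psi_-/\sqrt2$. ∎

### A.4 Proof of Theorem 2

*Privacy.* The score (3) depends only on $X^\top X$ and $X^\top y$. One record contributes at most $\Delta/2$ in absolute value to $X_j^\top(y-X\beta)$. Hence $U$ has sensitivity at most $\varepsilon/4$. This settles the case $L\ge s\log p$.

In the other case, the order statistic $\bar U$ also has sensitivity at most $\varepsilon/4$. So $1+\omega(S)$ changes by a factor of at most $e^{\varepsilon/2}$. At most $R$ supports have positive weight. For neighbors $\mathcal D,\mathcal D'$ and any set $E$ of outputs, it follows that
$$\omega_{\mathcal D}(E)\le e^{\varepsilon/2}\omega_{\mathcal D'}(E)+(e^{\varepsilon/2}-1)R.$$
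If $\bot\in E$, the additive term can be dropped, because $\omega(\bot)\ge R$ is the same for both datasets. In particular, the total weights agree within a factor $e^{\varepsilon/2}$. Each total is at least $Re^L$. Dividing gives
$$\mathbb P_{\mathcal D}(E)\le e^\varepsilon\mathbb P_{\mathcal D'}(E)+\varepsilon e^{-L}=e^\varepsilon\mathbb P_{\mathcal D'}(E)+\delta.$$

*A good event.* Let $\hat\beta$ be the least-squares fit on $S^*$, and let $e=y-X\hat\beta$. The variables $\hat\beta_j-\beta_j^*$, $X_j^\top e$ and $x_i^\top(\hat\beta-\beta^*)$ are linear in $\xi$. Their sub-Gaussian parameters are at most $\sigma/\sqrt{\kappa_-n}$, $\sigma\sqrt{\kappa_+n}$ and $\sigma b_x\sqrt{s/(\kappa_-n)}$, respectively. If $\lambda\ge C\sqrt{\log p/n}$, a union bound gives, with probability at least $1-p^{-2}$,
$$\|\hat\beta-\beta^*\|_\infty\le\lambda/2,\qquad\|X^\top e\|_\infty\le\Lambda,\qquad\|X(\hat\beta-\beta^*)\|_\infty\le1.\tag{9}$$
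For $C$ large we also have $\kappa_-n\lambda\ge16\Lambda$.

Work on the event (9). Since $\lambda\sqrt s\le M$, we have $\|\hat\beta\|_2\le r$. Moreover $X_j^\top e=0$ for $j\in S^*$. If $\beta$ is supported on a set $S$ with $t\ge1$ mistakes, then $\theta=\beta-\hat\beta$ is $2s$-sparse and satisfies
$$\|\theta\|_2\ge\frac{\lambda\sqrt t}2,\qquad|e^\top X\theta|\le\Lambda\sqrt t\,\|\theta\|_2\le\frac{\kappa_-n}8\|\theta\|_2^2.\tag{10}$$

*Score gap.* The choice $\beta=\hat\beta$ shows that $Q(S^*,\mathcal D)=0$. Let $\beta$ attain $Q=Q(S,\mathcal D)$ for a support with $t$ mistakes. Then
$$\kappa_-n\|\theta\|_2^2\le\|X\theta\|_2^2=\theta^\top X^\top e-\theta^\top X^\top(y-X\beta)\le\big(2\Lambda\sqrt t+Q\sqrt{2s}\big)\|\theta\|_2.$$
By (10), $Q\ge cn\lambda\sqrt{t/s}$. Since $\Delta\le C\sqrt s$, the hypothesis on $\lambda$ yields
$$U(S)\ge10\Psi_+\sqrt t\ge10\min\{t\log p,L\}.$$

*Sampling.* At most $p^{2t}$ supports make $t$ mistakes. If $L\ge s\log p$, the failure probability is at most $\sum_{t\ge1}p^{-8t}\le p^{-2}$.

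Otherwise $R\le p^{2(t_0-1)}\le e^{2L}$. Only $R$ supports make fewer than $t_0$ mistakes, so $\bar U\ge10L$. Also $\omega(S)/\omega(S^*)\le e^{-U(S)}$. We sum separately over supports with fewer than $t_0$ mistakes, other supports of positive weight, and $\bot$. The failure probability is at most
$$\sum_{t\ge1}p^{-8t}+Re^{-10L}+\frac{Re^L}{e^{10L}-1}\le p^{-2}+e^{-L}.$$
Adding the probability that (9) fails completes the proof. ∎

### A.5 Proof of Theorem 3

Let $h=s/2$, and let $n_0=2^d$ be the largest power of two not exceeding $n/3$. Call the first $p_0=\min\{p,n_0-1\}$ features *active*. Fix an active set $F$ of size $h$ and put $a=\mathbf 1_F/\sqrt h$. For each active $h$-set $J$ disjoint from $F$, put $\beta_J=\mathbf 1_{F\cup J}/\sqrt h$.

Fix a subspace $V\subset\mathbb F_2^d$ of size $h$. Label the active features by distinct nonzero vectors $\pi_J(j)\in\mathbb F_2^d$, so that $F$ and $J$ are mapped onto two different nonzero cosets of $V$. Form a dataset $\mathcal D_J^0$ from three groups of rows.

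- For each $\alpha\in\mathbb F_2^d$, include a row $z_\alpha$ with active entries $(-1)^{\langle\alpha,\pi_J(j)\rangle}$. Its other entries and its response are zero.
- Include $n_0$ rows with features $a$ and response $1$.
- The remaining rows have zero active entries and zero response. On the inactive features, they form a fixed sign matrix with $\|X\theta\|_2^2\asymp n\|\theta\|_2^2$ for $2s$-sparse $\theta$. A random sign matrix has this property, by the argument of Lemma A.3.

Over the first group, any two active columns are uniform on $\{\pm1\}^2$. The pairwise distributions of $\mathcal D_J^0$ therefore do not depend on $J$. The mechanism has a single output law $\mathbb P_0$ on all these datasets.

Obtain $\mathcal D_J$ by replacing each $z_\alpha$ with $z_\alpha-(z_\alpha^\top\beta_J)a$. The sum of the characters in a coset of $V$ vanishes outside $V^\perp$, so at most $|V^\perp|=n_0/h$ records change. The new entries lie in $[-3,3]$, and now $y=X\beta_J$ exactly. For $\theta$ supported on active features, orthogonality of characters and the argument of (7) give
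$$\|X\theta\|_2^2=n_0\big(\|\theta-(a^\top\theta)\beta_J\|_2^2+(a^\top\theta)^2\big)\asymp n\|\theta\|_2^2.$$
Active and inactive features occupy disjoint rows. Thus $\mathcal D_J$ is a noiseless instance of $\mathcal P(\lambda_0)$.

By (2), $1/2\le e^{\varepsilon n_0/h}\,\mathbb P_0(F\cup J)$. Summing over the $\binom{p_0-h}h\ge(p_0/s)^h$ choices of $J$ gives
$$n\ge cs^2\log(p_0/s)/\varepsilon.$$
Since $p_0\ge4s$, this first shows $n\ge cs^2$, and hence $p_0\ge cs^2$. It follows that $\log(p_0/s)\ge c\log\min\{n,p\}$. ∎

### A.6 Proof of Theorem 4

(a) Apply (8) to family I with $\lambda=\lambda_0$ and $L=\infty$. Since $\rho\le1$, we get $\varepsilon n(1/s+2\ell/B)\ge cs\log p$, which is the claim.

(b) The hypothesis implies $\lambda\ge C\sqrt{\log p/n}$, so we may work on the event (9). Assumption 1 gives $|\xi_i|\le2b_y$, and hence $|e_i|\le E:=2b_y+1$. Put $h=\max\{2r,8E\kappa_+/\kappa_-\}$ and $\Gamma=4h^2$. For every real $\zeta$,
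$$\min\{(e_i-\zeta)^2,\Gamma\}-e_i^2\ge\min\{\zeta^2,h^2\}-2e_i\zeta-4E\zeta^2/h.\tag{11}$$
Indeed, if $|\zeta|\le h$, the cap is inactive. If $|\zeta|>h$, the left side is at least $h^2-2Eh$ and the right side is at most that.

Capping a block's loss at $\Gamma B$ gives at least as much as capping each of its records at $\Gamma$. Also $Q_B(S^*,\mathcal D)\le\|e\|_2^2$. Let $\beta$ attain (4) for a support with $t\ge1$ mistakes. Put $\theta=\beta-\hat\beta$, so that $\|\theta\|_2\le2r\le h$. Sum (11) over $i$ with $\zeta=x_i^\top\theta$. Assumption 4, inequality (10) and Assumption 3 bound the three terms in turn, giving
$$Q_B(S,\mathcal D)-Q_B(S^*,\mathcal D)\ge\Big(1-\frac14-\frac12\Big)\kappa_-n\|\theta\|_2^2\ge\frac{\kappa_-nt\lambda^2}{16}.$$
The exponential mechanism therefore fails with probability at most
$$\sum_{t\ge1}p^{2t}\exp\Big(-\frac{\varepsilon\kappa_-nt\lambda^2}{32\Gamma B}\Big)\le p^{-2}.$$
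Adding the probability that (9) fails proves the result. ∎
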